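# Asymptotic Online Routing with Arbitrary Release Dates: A Capacity Threshold and a Universal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single server that must visit $n$ requests, revealed over time, and return to its origin as early as possible. Locations are independent and have fixed, compactly supported densities in $\mathbb R^d$, $d\ge2$. Online algorithms are known to be asymptotically optimal in models where the arrival period is much shorter, or much longer, than the travel time. We allow arbitrary release dates that do not depend on the locations.

For unit demands and precedence chains of any fixed length, we show that asymptotic optimality for all release dates is possible if and only if the server's capacity is $o(n^{1/d})$. Below this threshold, a simple polynomial-time algorithm achieves it. At or above the threshold, some release dates force every online algorithm to lose a constant factor, even if it knows the densities and the release dates.

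For the uncapacitated online traveling salesman problem, we prove limit theorems for the optimal online and offline costs and characterize when the limits agree. We also show that the best-possible asymptotic competitive ratio is a constant $\kappa_d\in(1,3/2]$ that is the same for every density. For each $\epsilon>0$, a deterministic polynomial-time algorithm achieves $\kappa_d+\epsilon$ almost surely, without knowing the density, the release dates, or $n$.

*Subject classifications:* online optimization; vehicle routing; probabilistic analysis of algorithms.

## 1. Introduction

In the online traveling salesman problem (TSP), each city becomes known at its release date, and a server must visit all cities and return home in minimum time. In the worst case, a deterministic online server needs twice as long as one that knows the future. Jaillet and Wagner (2008) asked whether this loss persists on large random instances. For several models they proved that it does not: the ratio of online to offline cost tends to one almost surely, and the algorithm need not know the distributions.

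Each of their optimality proofs uses a separation of time scales. Either the last release date is negligible compared with the travel time, so that the server can afford to wait, or the travel time is negligible compared with the last release date, so that the route hardly matters. A vehicle whose workload fills its working day is in neither situation. It must do a substantial part of its work while a substantial part of the demand is unknown.

This paper removes the separation of time scales and answers three questions. When is knowledge of the future asymptotically worthless? When it has value, what is the best that an online algorithm can do? Does doing so require the distribution, or unlimited computation?

### 1.1. Literature Review

Ausiello et al. (2001) showed that 2 is the best-possible deterministic competitive ratio for the online TSP in general metric spaces. Ascheuer et al. (2000) obtained the same ratio for dial-a-ride problems, and Jaillet and Wagner (2008) obtained it under precedence and capacity constraints. Bampis et al. (2022) study known locations with unknown release dates. Our lower bounds hold in the opposite situation.

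The closest work is §4 of Jaillet and Wagner (2008). Their Theorems 12–14, 17, and 18 prove asymptotic optimality for release dates generated by order statistics or a renewal process, under conditions that separate the time scales. Their Theorem 10 allows arbitrary release dates, with random locations, one city per request, unit demands, and constant capacity. Without resource augmentation, it gives an asymptotic ratio of 2 when offline subproblems are solved exactly. Hiller (2005) proves a related optimality result for dial-a-ride on trees under high load. We know of no earlier lower bound above one for locations drawn from a fixed density.

Bertsimas and van Ryzin (1991, 1993) study steady-state waiting times in dynamic routing and give policies within a constant factor of the best policy in heavy traffic. Stroh et al. (2022) and Rifki and Garaix (2023) use tour-length approximations for same-day delivery and for time slots. These papers do not compare optimal online and offline makespans.

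Our methods draw on several sources. Geometric decomposition goes back to Beardwood et al. (1959) and Karp (1977). We use the boundary argument of Redmond and Yukich (1994) and the concentration argument of Rhee (1993). Frieze and Pegden (2017) separate the constants of static Euclidean problems by finding many local improvements, and our lower bounds are in that spirit. Sharing a resource among many subproblems in expectation only is the idea behind the relaxation of Whittle (1988).

### 1.2. Our Contributions

All results concern one server and independent locations with compactly supported densities.

First, we locate the boundary of asymptotic optimality for unit demands and precedence chains of fixed length (Theorem 2). If the capacity $Q$ is at most $n^{1/d}$, a polynomial-time algorithm has ratio $1+O((Q^d/n)^{1/(d+1)})$ for all release dates. For constant capacity, this lowers the asymptotic ratio of 2 mentioned above to 1. If $Q$ is at least a constant multiple of $n^{1/d}$, no online algorithm is asymptotically optimal for all release dates. The reason is that an offline server can postpone exactly those cities next to which a future request will appear.

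Second, for the uncapacitated TSP, we extend the theorem of Beardwood et al. to release dates with a limiting profile, both offline and online (Theorem 4). The two limits differ unless both equal an elementary lower bound. In particular, they differ for Poisson arrivals at any rate proportional to $n^{1/d}$.

Third, for the same problem, the best-possible asymptotic competitive ratio is a constant $\kappa_d>1$ that depends only on the dimension (Theorem 5). Knowing the density, randomizing, and computing without limit do not improve it. The proof turns any online algorithm for one density into finitely many local decision tables that work for every density.

We prove $\kappa_d\le 3/2$ and $\kappa_d=1+O((\log d)/d)$, but, as with the classical TSP constant, we do not obtain its numerical value. The tables are shown to exist, and we do not claim that they have practical size.

**Outline.** Section 2 contains the model and standard tools. Section 3 proves the capacity threshold. Section 4 proves the limit theorems and constructs best-possible algorithms. Section 5 concludes.

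## 2. Preliminaries

### 2.1. The Model

Fix $d\ge2$ and $k\ge1$, and put $a=1-1/d$. Request $i$ consists of cities $X_i^1,\dots,X_i^k\in\mathbb R^d$, which must be served in this order and no earlier than the release date $r_i$. We call $X_i^k$ its *final* city, and we assume $r_1\le\dots\le r_n$.

The server starts at the origin $0$ and moves at speed at most one. It may serve at most $Q$ cities between successive visits to the origin. The cost of a route is the time at which it returns to the origin with all cities served. We write $Z^A$ for the cost of algorithm $A$ and $Z^*$ for the optimal offline cost. The online TSP is the case $k=1$, $Q=\infty$.

**Assumption 1.** *The cities are independent, and $X_i^j$ has a compactly supported density $f_j$ that does not depend on $i$ or $n$. The release dates are deterministic and may depend on $n$.*

Random release dates that are independent of the cities are covered by conditioning.

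An online algorithm learns the cities of request $i$ at time $r_i$. It is *uninformed* if it knows only $d$, $k$, and $Q$ in advance. It is *informed* if it also knows the densities, $n$, and all release dates. Informed algorithms may randomize and have unlimited computing time.

Let $\Omega$ be a cube containing the origin and the supports. By projection, we may assume that routes stay in $\Omega$. Constants in $O(\cdot)$ may depend on the densities and on fixed parameters, whereas $c_d$ denotes a constant that depends only on $d$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over algorithms.

### 2.2. Tour Lengths

Let $L(S)$ be the length of a shortest closed tour through a finite set $S$. If $S$ lies in a cube of side $\ell$, then (Few 1955)
$$L(S)\le c_d\,\ell\,|S|^a. \tag{1}$$
The function $L$ is monotone, and within a bounded region $L(S\cup S')\le L(S)+L(S')+O(1)$. Hence
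$$|L(S)-L(S')|=O(|S\triangle S'|^a). \tag{2}$$

**Theorem 1 (Beardwood et al. 1959).** *There is a $\beta=\beta(d)>0$ such that, for i.i.d. points $X_1,X_2,\dots$ with compactly supported density $f$ and any Borel set $R$,*
$$L(\{X_1,\dots,X_n\}\cap R)/n^a\to\beta\int_Rf^a\quad\text{a.s.}$$

The version with $R$ follows by applying the usual statement to the points that fall in $R$. By (1), the expectations converge too.

**Lemma 1.** *For disjoint cubes $D_i$ of sides $\ell_i$,*
$$\sum_iL(S\cap D_i)\le L(S)+c_d\sum_i\ell_i\,|S\cap D_i|^{(d-2)/(d-1)}.$$

*Proof.* Take an optimal tour of $S$. We may assume that it is not contained in one cube. At most $m=|S\cap D_i|$ of its maximal arcs in $D_i$ contain a point of $S$. Their endpoints lie on the faces of $D_i$. By (1) in dimension $d-1$, they lie on a tour of length at most $c_d\ell_im^{(d-2)/(d-1)}$. The arcs, this tour, and a second copy of its alternate edges form a connected Eulerian graph through $S\cap D_i$. Now sum over $i$. □

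Call a function of $n$ independent variables *$C$-stable* if changing any $m$ of them changes its value by at most $Cm^a$.

**Lemma 2.** *For all $C,\epsilon>0$ there is a $c>0$ such that, for large $n$, every $C$-stable $\Psi$ satisfies $\mathbb P(|\Psi-\mathbb E\Psi|>\epsilon n^a)\le e^{-cn}$.*

*Proof.* Fix $\theta>0$. By the bounded differences inequality, the Hamming distance to an event of probability at least $1/2$ exceeds $\theta n$ with probability at most $e^{-\theta^2n}$ for large $n$. Apply this to the events that $\Psi$ is at most, and at least, its median. Then $\Psi$ is within $C(\theta n)^a$ of its median, except with probability $2e^{-\theta^2n}$. It is always within $Cn^a$. Take $\theta$ small. □

When $Q=\infty$, the cost $Z^*$ is a stable function of the requests, uniformly in the release dates. Indeed, changed requests can be served by $k$ extra tours at the end.

## 3. The Capacity Threshold

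The main result of this section is the following.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $Q=Q_n\le n^{1/d}$, the uninformed polynomial-time algorithm GB below satisfies, almost surely, for all large $n$ and all release dates,*
$$Z^{\rm GB}/Z^*\le1+O\big((Q^d/n)^{1/(d+1)}\big).$$

*(b) For every $q>0$ there are an $\eta>0$ and release dates for each $n$ such that, if $qn^{1/d}\le Q\le\infty$, every informed online algorithm has $Z^A\ge(1+\eta)Z^*$ w.h.p.*

*Thus asymptotic optimality for all release dates is possible if and only if $Q_n=o(n^{1/d})$.*

### 3.1. Small Capacities

For a set $S$ of cities, let $\rho(S)=(2/Q)\sum_{x\in S}|x|$. We use two bounds in the manner of Haimovich and Rinnooy Kan (1985). Any route that starts in $\Omega$, serves $S$, and ends at the origin has length at least $\rho(S)-O(1)$. Conversely, a tour through $S$ becomes feasible if a round trip to the origin is inserted after every $Q$th city. With the best of the $Q$ offsets, this adds at most $\rho(S)$.

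**Algorithm 1 (Growing Batches, GB).**

1. Put $e_0=0$. Batch $i$ closes at the first time $e_i\ge e_{i-1}$ at which $(iQ)^d$ unassigned requests are waiting or $e_i-e_{i-1}=i^dQ^{d-1}$. It takes the oldest unassigned requests, up to $(iQ)^d$ of them.
2. Serve the closed batches in order. Within a batch, for $j=1,\dots,k$, traverse a 2-approximate tour of the $j$th cities, made feasible as above.

*Proof of Theorem 2(a).* Let $M$ be the index of the last nonempty batch, and let $\rho_i$ be the value of $\rho$ on the cities of batch $i$. By (1), batch $i$ takes time at most $\rho_i+O((iQ)^{d-1})$. The requests of batches $i,i+1,\dots$ are released no earlier than $e_{i-1}$. So for $i\le M$,
$$Z^*\ge e_{i-1}+\sum_{j\ge i}\rho_j-O(1).$$
The server's last busy period begins at some $e_i$. Therefore
$$Z^{\rm GB}\le Z^*+O(M^dQ^{d-1}).$$

Each batch $i<M$ either lasts $i^dQ^{d-1}$ or holds $Q\cdot i^dQ^{d-1}$ requests. Hence $\sum_{i<M}i^dQ^{d-1}\le r_n+n/Q$. We have $r_n\le Z^*$. By the lower bound $\rho$ and the strong law of large numbers, also $n/Q=O(Z^*)$.

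Put $u=Z^*/Q^{d-1}$, which is at least a constant multiple of $n/Q^d\ge1$. Then $M=O(u^{1/(d+1)})$, and the relative error is $O(M^d/u)=O(u^{-1/(d+1)})$. □

### 3.2. The Value of Foresight

An *itinerary* is a sequence of distinct cities. Its length is the sum of the distances between consecutive terms. The *detour* of an interior term $x$ with neighbors $y,z$ is $|x-y|+|x-z|-|y-z|$. End terms have detour zero. Deleting pairwise nonconsecutive interior terms shortens an itinerary by the sum of their detours. Assumption 1 holds throughout this subsection.

**Lemma 3.** *For all $\alpha,C>0$ there is a $\zeta>0$ such that, w.h.p., every itinerary of length at most $Cn^a$ has at most $\alpha n$ terms with detour less than $\zeta n^{-1/d}$.*

*Proof.* Put $M=8C/\alpha$. At most $\alpha n/4$ terms are incident to an edge longer than $Mn^{-1/d}$. Call a city $x$ *flat* if some two other cities within distance $Mn^{-1/d}$, taken as its neighbors, would give it a detour less than $\zeta n^{-1/d}$. It suffices to show that w.h.p. at most $\alpha n/2$ cities are flat.

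Let $x$ be a Lebesgue point of all the densities, and magnify space about $x$ by $n^{1/d}$. On the ball of radius $M$, the other cities converge in total variation to a Poisson process of intensity $\sum_jf_j(x)$. For two distinct such points the convergence is joint, with independent limits.

Let $p_\zeta(x)$ be the probability that the center is flat in this Poisson process. By dominated convergence, the number of flat cities divided by $n$ has mean tending to $\sum_j\int p_\zeta f_j$ and variance tending to zero. Since $d\ge2$, almost surely no two Poisson points are collinear with the center. Thus $p_\zeta\to0$ pointwise as $\zeta\to0$, and a small $\zeta$ suffices. □

The next lemma shows that spare time can be converted into a later saving at a fixed rate $\lambda$.

**Lemma 4.** *For all $\alpha,C>0$ there is a $\lambda>0$ such that the following holds w.h.p. Take any itinerary of length at most $Cn^a$, any set $Y$ of at least $\alpha n$ of its terms, and any $\sigma\in(0,1]$. Then some set $Y'\subseteq Y$ of interior terms lies on a path of length at most $\sigma n^a/2$, and deleting $Y'$ shortens the itinerary by at least $\lambda\sigma n^a$.*

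*Proof.* Apply Lemma 3 with $\alpha/2$. Then $Y$ contains at least $\alpha n/4$ pairwise nonconsecutive terms with detour at least $\zeta n^{-1/d}$. Cut the itinerary into at most $(2C+1)/\sigma$ arcs of length at most $\sigma n^a/2$. One arc contains at least $\alpha\sigma n/(8C+4)$ of these terms. Let them form $Y'$, and put $\lambda=\alpha\zeta/(8C+4)$. □

Foresight, in turn, buys some spare time at any prescribed price.

**Lemma 5.** *For all $\alpha,C,\lambda>0$ there is a $\sigma\in(0,1]$ with the following property. Let $F$ be a fixed set of at least $\alpha n$ requests. Let $I$ be an itinerary through cities of other requests, chosen without seeing the cities of $F$. W.h.p., if $I$ has length at most $Cn^a$ and contains at least $\alpha n$ final cities, then there is a set $X$ of final cities, interior to $I$, such that:*

- *deleting $X$ shortens $I$ by at least $\sigma n^a$;*
- *round trips to the cities of $X$ from their nearest cities of $F$ have total length at most $\lambda\sigma n^a/2$.*

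*Proof.* Take $\zeta$ from Lemma 3 with $\alpha/2$. Put $\delta=\lambda\zeta/8$, and let $B_x$ be the ball of radius $\delta n^{-1/d}$ about $x$. For $f_k$-almost every $x$, the quantity $n\int_{B_x}f_k$ has a positive limit. So for a small $\omega>0$, w.h.p. all but $\alpha n/4$ final cities satisfy $n\int_{B_x}f_k\ge\omega$.

Let $X_1$ be a largest set of pairwise nonconsecutive final cities of $I$ that satisfy this inequality and have detour at least $\zeta n^{-1/d}$. It is chosen without seeing $F$. W.h.p., the hypotheses on $I$ imply $|X_1|\ge\alpha n/8$.

Given $X_1$, each ball $B_x$ with $x\in X_1$ contains a final city of $F$ with probability at least $\chi=1-e^{-\alpha\omega}$. These events are negatively correlated for disjoint balls. The expected number of intersecting pairs of balls is $o(n^2)$, because the distribution has no atoms. By Chebyshev's inequality, w.h.p. the number of occupied balls is at least $\chi|X_1|-\chi\alpha n/16$, and hence at least $\chi\alpha n/16$.

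Put $\sigma=\min\{1,\chi\alpha\zeta/32\}$, and let $X$ consist of $\lceil\sigma n/\zeta\rceil$ centers of occupied balls. Deleting $X$ saves at least $\sigma n^a$. The round trips cost at most $2\delta n^{-1/d}\cdot2\sigma n/\zeta=\lambda\sigma n^a/2$. □

### 3.3. Large Capacities

Two waves of requests already separate the online and offline costs.

**Theorem 3.** *Under Assumption 1 with $Q=\infty$, there are an $\eta>0$ and times $\tau_n=O(n^a)$ such that the following holds. If $\lfloor n/2\rfloor$ requests are released at time $0$ and the others at time $\tau_n$, every informed online algorithm has $Z^A\ge Z^*+\eta n^a$ w.h.p.*

*Proof.* By (1), any $m$ released requests can be completed by a trip from the origin of length at most $C_0m^a$, for a constant $C_0$. Put $C=3C_0$, and take $\lambda_0$ from Lemma 4 with $\alpha=1/4$.

Let $Z_1$ and $Z_2$ be the optimal costs of the two waves, each taken alone and released at time zero. Lemma 4 with $\sigma=1$ shows that $Z_1\ge\lambda_0n^a$ w.h.p. Hence $\tau=\tau_n=\mathbb EZ_1-\lambda_0n^a/2$ is positive for large $n$. By Lemma 2, w.h.p.,
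$$\tau+\lambda_0n^a/4\le Z_1\le\tau+3\lambda_0n^a/4. \tag{3}$$
Thus $Z^*\le Z_1+Z_2\le2C_0n^a$, and we may assume $Z^A\le Cn^a$.

Let $u$ be the number of first-wave requests that $A$ does not complete before $\tau$. Let $Y$ contain the first unserved city of each. Since $Z_1\le\tau+C_0u^a+O(1)$, (3) gives $u\ge\alpha n$ for a constant $\alpha\in(0,1/5]$.

*Case 1: $u\ge n/4$.* By Lemma 4, deleting part of $Y$ shortens the itinerary of $A$ from time $\tau$ onward by at least $\lambda_0n^a$. What remains still serves the second wave. By (3),
$$Z^A\ge\tau+Z_2+\lambda_0n^a-O(1)\ge Z^*+\lambda_0n^a/4-O(1).$$

*Case 2: $u<n/4$.* Now $A$ serves at least $n/5$ final cities before $\tau$. Take $\lambda$ from Lemma 4 for $\alpha$. Apply Lemma 5 to the itinerary before $\tau$, with $F$ the second wave, to obtain $\sigma$ and $X$. Apply Lemma 4 to the rest of the itinerary, with this $\sigma$, to obtain $Y'$.

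An offline server follows the route of $A$ but skips $X$. It reaches the position that $A$ occupies at time $\tau$ at least $\sigma n^a$ earlier. This leaves time for a round trip through $Y'$. At time $\tau$ it resumes the route of $A$, skips $Y'$, and serves $X$ by round trips from second-wave cities.

Only final cities are postponed, and the predecessors of the cities in $Y'$ have already been served. The route is therefore feasible. Its cost is at most $Z^A-\lambda\sigma n^a/2$. □

*Proof of Theorem 2(b).* Let $m=\lfloor\epsilon n\rfloor$ for a small constant $\epsilon$. Release $n-m$ requests at time zero. Since $Q\ge qn^{1/d}$, they can be served by a deterministic time $T=O(n^a)$. The other $m$ requests form the instance of Theorem 3, shifted by $T$. Let $Z'$ be its unshifted, uncapacitated optimum.

Inserting returns to the origin only delays a route, so $Z^*\le T+Z'+O(m/Q)$. The route of $A$ after time $T$, preceded by a trip from the origin, is an online route for the instance of Theorem 3. So $Z^A\ge T+Z'+\eta m^a-O(1)$ w.h.p.

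Now $m/Q\le\epsilon n^a/q$, whereas $m^a\sim\epsilon^an^a$ and $a<1$. For small $\epsilon$, the difference $Z^A-Z^*$ is therefore at least a constant multiple of $n^a$. Finally, $Z^*=O(n^a)$. □

## 4. Best-Possible Algorithms for the Online TSP

In this section Assumption 1 holds with $k=1$ and $Q=\infty$. The cities $X_1,X_2,\dots$ have density $f$, and we put
$$s_n=n^a\int f^a.$$
The results remain true if $Q/n^{1/d}\to\infty$, since the required returns to the origin cost $o(n^a)$.

The release dates have *profile* $\varphi$, a nondecreasing function from $(0,1]$ to $[0,\infty)$, if $r_{\lceil xn\rceil}/s_n\to\varphi(x)$ at $x=1$ and at every continuity point. Let $\tau=\varphi(1-)$, let $p$ be the measure of $\{x<1:\varphi(x)=\tau\}$, and put
$$b(\varphi)=\max\{\varphi(1),\ \tau+\beta p^a\}.$$
This quantity accounts only for the last release date and for a last simultaneous wave, if there is one.

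**Theorem 4.** *Suppose that the release dates have profile $\varphi$. There are numbers $V^{\rm off}(\varphi)$ and $V^{\rm on}(\varphi)$, depending only on $\varphi$ and $d$, with these properties.*

*(a) $Z^*/s_n\to V^{\rm off}$ a.s., and $\inf_A\mathbb EZ^A/s_n\to V^{\rm on}$, where the infimum is over informed online algorithms.*

*(b) For each $\epsilon>0$, some deterministic polynomial-time online algorithm has $\limsup Z^A/s_n\le V^{\rm on}+\epsilon$ a.s. It depends on $\varphi$ and is given $n$, but it does not know $f$.*

*(c) $V^{\rm on}\ge V^{\rm off}\ge b(\varphi)$, and $V^{\rm on}=V^{\rm off}$ if and only if $V^{\rm on}=b(\varphi)$.*

Next consider online algorithms that know neither $n$ nor future release dates. Such an algorithm is *asymptotically $c$-competitive for $f$* if, for every $\epsilon>0$,
$$\sup_{r_1\le\dots\le r_n}\mathbb P\big(Z^A>(c+\epsilon)Z^*\big)\to0.$$
Let $\kappa(f)$ be the infimum of the achievable values of $c$. Here the algorithm may know $f$, randomize, and compute without limit.

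**Theorem 5.** *The value $\kappa(f)=\kappa_d$ is the same for all compactly supported densities on $\mathbb R^d$. It satisfies $1<\kappa_d\le3/2$ and $\kappa_d=1+O((\log d)/d)$. For each $\epsilon>0$, there is a deterministic, uninformed, polynomial-time algorithm such that, for every such density,*
$$\limsup_{n\to\infty}\ \sup_{r_1\le\dots\le r_n}Z^A/Z^*\le\kappa_d+\epsilon\quad\text{a.s.}$$

### 4.1. Transferring an Algorithm Between Densities

A *schedule* is a finite sequence $y=(y_1\le\dots\le y_H)$ of positive integers. For $i\ge0$, *block $i$* consists of $X_{iN+1},\dots,X_{(i+1)N}$. The instance $I_N(y)$ releases block $i$ at time $y_is_N$, for $1\le i\le H$. *Round $j$* is the interval $[js_N,(j+1)s_N)$.

A *rule* assigns each city of block $i$ to a round $j\ge y_i$ or leaves it unassigned. It may use block 0 as a sample. We write $U_j$ for the set assigned to round $j$. The rule is *online* if $U_j$ depends only on block 0 and on the blocks with $y_i\le j$, together with their values $y_i$.

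A *slab* is the set of points whose first coordinate lies in a given interval, possibly unbounded. Put $\nu(R)=\int_Rf^a/\int f^a$.

**Lemma 6.** *Let $\mathcal Y$ be a finite set of schedules, each with a positive integer $t(y)$ and a number $w(y)\ge0$. Suppose that, for some density $f_0$ and infinitely many $N$, there is an online algorithm $A_N$ that is not told $y$ and satisfies*
$$\mathbb EL(W)\le(w(y)+o(1))s_N\qquad\text{for every }y\in\mathcal Y.$$
*Here $W$ is the set of cities of $I_N(y)$ not served before time $t(y)s_N$, and $s_N$ is computed from $f_0$.*

*Then for every $\eta>0$ there is a deterministic polynomial-time online rule with the following property. For every density $f$ and every slab $R$, almost surely, for all large $N$, all $y\in\mathcal Y$, and all $j$,*
$$L(U_j\cap R)\le(\nu(R)+\eta)s_N,\qquad L(W')\le(w(y)+\eta)s_N. \tag{4}$$
*Here $W'$ is the set of cities of $I_N(y)$ not assigned to a round before $t(y)$, and $s_N$ is computed from $f$.*

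*The same statement holds with "online" deleted from both the hypothesis and the conclusion.*

*Proof.* Let $H$ bound the number of blocks in $\mathcal Y$. We use only rounds before $\max_yt(y)$. Put $\theta=\eta/4$, and let $K$ be a large constant.

*Step 1: Cells of equal mass.* Partition space into grid cubes $P$ of side $h=N^{-1/(2d)}$. Only $O(\sqrt N)$ of them meet $\Omega$. For a density $f$, let $m_P$ be either $\int_Pf$ or the fraction of block 0 in $P$. In both cases the histogram $m_P/h^d$ converges to $f$ in $L^1$. In the second case this holds almost surely, because $h\to0$ and $Nh^d\to\infty$ (Devroye and Györfi 1985, Chapter 3).

Cut $P$ into $k_P^d$ equal cubes, called *cells*, where $k_P=\lfloor(Nm_P/K)^{1/d}\rfloor$. If $k_P=0$, then $P$ has no cells. Let $g$ equal $K/(N\ell^d)$ on each cell of side $\ell$, and zero elsewhere. Then $g$ lies below the histogram, and the mass lost is at most
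$$\frac KN\sum_P\big((k_P+1)^d-k_P^d\big)=O\Big(\frac1N\sum_P\big(1+(Nm_P)^a\big)\Big)=O(N^{-1/(2d)}).$$
Thus $\|g-f\|_1\to0$. By Hölder's inequality, also $\int|g^a-f^a|\le\int|g-f|^a\to0$.

A cell $D$ of side $\ell_D$ satisfies $K^a\ell_D=N^a\int_Dg^a$. Summing over the cells in grid cubes that meet a slab $R$ gives
$$K^a\sum\ell_D=(\nu(R)+o(1))s_N. \tag{5}$$
We complete $g$ to a probability distribution by placing the missing mass at a fixed point outside all cells.

In the *cell problem*, each block is an independent Poisson process of intensity $K$ on the unit cube. If cities are drawn from $g$, the rescaled contents of any cell have this law, except that the counts are binomial with parameters $N$ and $K/N$. The total variation distance is $O(1/N)$, and by (1) tour lengths have bounded second moments. So expected tour lengths under the two laws differ by $o(1)$, uniformly over rules.

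*Step 2: A rule for the cell problem.* Build cells from the exact masses of $f_0$. Draw cities from $g$. From each of them, generate a city with density $f_0$ that equals it with probability $1-o(1)$. Run $A_N$ on the generated cities, and assign each original city to the round in which its counterpart is served.

The cities served in one round lie on a path of length at most $s_N$. By (2) and Jensen's inequality, the resulting sets satisfy
$$\mathbb EL(U_j)\le(1+o(1))s_N,\qquad\mathbb EL(W')\le(w(y)+o(1))s_N.$$

Now define a randomized rule for the cell problem. It picks a cell $D$ with probability proportional to $\ell_D$. As each block arrives, it places the block in $D$ and samples the rest of the $N$ cities from their conditional law. It then makes the assignments just described. It stops assigning if a block has more than $N$ points. Since blocks are independent, this rule is online if $A_N$ is.

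By Lemma 1, Jensen's inequality, and (5), its expected tour length in round $j$ is
$$\frac{\sum_D\mathbb EL(U_j\cap D)}{\sum_D\ell_D}+o(1)\le K^a+c_d(HK)^{(d-2)/(d-1)}+o(1).$$
The same calculation applies to $W'$. Since $(d-2)/(d-1)<a$, we can fix any sufficiently large $K$, and then one large $N$, so that in the cell problem
$$\mathbb EL(U_j)\le(1+\theta)K^a,\qquad\mathbb EL(W')\le(w(y)+\theta)K^a. \tag{6}$$

*Step 3: Finite tables.* Make the rule stop assigning once it has seen more than $B$ points. This does not enlarge $U_j$, and its effect on $\mathbb EL(W')$ tends to zero as $B\to\infty$.

Next, reveal only which subcube of side $B^{-2}$ contains each point, and let the rule resample the point uniformly there. This changes the length of a tour through at most $B$ points by at most $2\sqrt d/B$.

There are now finitely many histories. Fixing the random choices shows that the rule is a mixture of finitely many deterministic tables, each online if the rule is. Approximate the mixture weights by rationals. We obtain a finite list of tables, with repetitions, whose average satisfies (6) with $2\theta$ in place of $\theta$. The tables make no further assignments once the history is inconsistent with $\mathcal Y$.

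*Step 4: A rule for any density.* The tables and $K$ are now fixed. Let $f$ be arbitrary, and let $N\to\infty$ again. Build cells from block 0. Within each grid cube, give the tables to the cells in cyclic order, and let each cell follow its table.

Condition on block 0. Changing one city affects at most two cells, each of which assigns at most $B$ cities. By (2), $L(U_j\cap R)$ and $L(W')$ are stable, with a constant that does not depend on block 0. By Lemma 2 and the Borel–Cantelli lemma, it suffices to bound their conditional means. Stability also shows that replacing $f$ by $g$ changes these means by $o(N^a)$.

So draw the cities from $g$. The tours of the cells in one grid cube can be joined at a cost of $c_d\ell_D$ per cell, by passing through adjacent cells in turn. By (1), joining the grid cubes costs $O(N^{a/2})$. Incomplete cycles of tables contribute $O(h)$ per grid cube in expectation, which again totals $O(N^{a/2})$. By (5),
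$$\mathbb EL(U_j\cap R)\le\big((1+2\theta+c_dK^{-a})\nu(R)+o(1)\big)s_N.$$
Likewise, $\mathbb EL(W')\le(w(y)+2\theta+c_dK^{-a}+o(1))s_N$. Choosing $K$ in Step 2 so that $c_dK^{-a}\le\theta$ proves (4). □

The rule can compute $\hat s_N=N^a\int g^a$ from block 0, and $\hat s_N/s_N\to1$ a.s. Tours within any fixed factor greater than one of optimal can be computed in deterministic polynomial time for fixed $d$ (Arora 1998).

### 4.2. Limit Theorems

**Lemma 7.** *For each schedule $y$, the quantities $\mathbb EZ^*/s_N$ and $\inf_A\mathbb EZ^A/s_N$ on $I_N(y)$, with $A$ informed, converge as $N\to\infty$. Their limits $v^{\rm off}(y)$ and $v^{\rm on}(y)$ do not depend on the density.*

*Proof.* The argument is the same in both cases. Let $v$ be the lower limit for a density $f_0$, and let $J$ be the last entry of $y$. A route that leaves the set $W$ unserved before time $Js_N$ costs at least $Js_N+L(W)-O(1)$. So Lemma 6 applies with $\mathcal Y=\{y\}$, $t(y)=J$, and $w(y)=v-J$.

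For any density $f$, tour $U_1,\dots,U_{J-1},W'$ in order. Start the $j$th tour at time $js_N$, or as soon afterward as the server is free. An informed algorithm can sample block 0 for itself. By (4), the cost is at most $(v+J\eta+o(1))s_N$ a.s. It is always $O(s_N)$, so the same bound holds in expectation. Thus the upper limit for any density is at most the lower limit for any density. □

*Proof of Theorem 4(a) and (b).* Fix a large $H$ and put $N=\lfloor n/H\rfloor$, so that $s_n\sim H^as_N$. Define
$$y_i=\lceil H^a\varphi((i+2)/H)\rceil+1,\qquad1\le i\le H-2.$$
There are continuity points of $\varphi$ between any two consecutive multiples of $1/H$. Hence, for large $n$, the actual instance has the following properties:

- Block $i\le H-2$ is released by time $(y_i-\frac12)s_N$.
- For $i\le H-4$, no city of block $i+3$ is released before $(y_i-3)s_N$.
- $(y_{H-2}-3)s_N\le r_n\le(y_{H-2}-\frac12)s_N$.

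An algorithm for $I_N(y)$ therefore serves blocks $1,\dots,H-2$ of the actual instance. The other cities number at most $2N+H$, and serving them afterward takes at most $(2\beta+o(1))s_N$.

Conversely, run an algorithm for the actual instance with a delay of $3s_N$. Let block $i\le H-4$ of $I_N(y)$ play the role of block $i+3$, and simulate all other cities. Afterward, serve the last two blocks of $I_N(y)$ in time at most $(2\beta+o(1))s_N$.

Both reductions preserve the online property. In the offline case and in the online case, every limit point of the optimal expected cost divided by $s_n$ is thus within $(2\beta+3)H^{-a}$ of the corresponding $H^{-a}v(y)$. This number depends only on $\varphi$, $H$, and $d$. Letting $H\to\infty$ proves convergence of the expectations. Lemma 2 gives almost sure convergence of $Z^*/s_n$.

For (b), use the first reduction with the route from Lemma 7. Take the actual block 0 as the sample, replace $s_N$ by $\hat s_N$, and use approximate tours. Choose $H$ large, and then choose $\eta$ and the approximation error small. □

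**Lemma 8.** *Suppose that the release dates have profile $\varphi$. For every $\gamma>0$ there is an $\eta>0$ such that, for every informed online algorithm, w.h.p.,*
$$Z^*\le\max\{(b(\varphi)+\gamma)s_n,\ Z^A-\eta s_n\}.$$

*Proof.* Rescale space and time so that $s_n=n^a$. All but $o(n)$ cities are released by some time $t_3=(\tau+o(1))n^a$. The others can be served at the end, after time $r_n$, by a tour of length $o(n^a)$. We may therefore ignore their release dates. If $p=1$, it suffices to wait until $t_3$ and tour all cities.

Suppose that $p<1$. Choose a continuity point $x<1-p$ with $\beta(1-x)^a<\beta p^a+\gamma/4$, and call the first $\lceil xn\rceil$ cities *old*. Choose $\varphi(x)<\theta_1<\theta_2<\tau$, and put $t_1=\theta_1n^a$ and $t_2=\theta_2n^a$. The old cities are released by $t_1$. The set $F$ of cities released after $t_2$ contains at least a constant fraction of all cities. Since $Z^*\le(\varphi(1)+\beta+o(1))n^a$, we may assume $Z^A\le Cn^a$ with $C=\varphi(1)+\beta+1$.

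Choose $\alpha>0$ so small that any $\alpha n$ cities lie on a tour of length at most $\gamma n^a/4$. Let $Y$ be the set of old cities that $A$ serves after $t_3$. If $|Y|<\alpha n$, follow $A$ until $t_3$ and then tour the remaining cities. This costs at most $(\tau+\beta p^a+\gamma/2+o(1))n^a$, as required.

Otherwise, take $\lambda$ from Lemma 4. We claim that, for some $\sigma$ bounded away from zero, there is a set $X$ of cities served in $[t_1,t_2]$ with two properties. Omitting $X$ frees time $\sigma n^a$ in that interval, and $X$ can be served later at an extra cost of at most $\lambda\sigma n^a/2+O(1)$.

To see this, put $\sigma_1=\min\{1,(\theta_2-\theta_1)/2\}$. Choose $\alpha'>0$ so that $|F|\ge\alpha'n$ and any $\alpha'n$ cities lie on a tour of length at most $\lambda\sigma_1n^a/2$. If $A$ serves fewer than $\alpha'n$ cities in $[t_1,t_2]$, let $X$ contain them all, put $\sigma=\sigma_1$, and tour $X$ at the end. If it serves at least $\alpha'n$, apply Lemma 5.

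With this $\sigma$, apply Lemma 4 to the itinerary after $t_3$ to obtain $Y'\subseteq Y$. An offline server follows $A$ until $t_1$ and makes a round trip through $Y'$, which takes less than $\sigma n^a$. It then continues along the route of $A$, skipping $X$ and waiting whenever it would otherwise be ahead of $A$. By time $t_2$ it has caught up. Thereafter it serves $X$ as described and skips $Y'$.

Apart from the old cities in $Y'$, a city is served either no earlier than under $A$ or after $t_3$. The route is therefore feasible, and its cost is at most $Z^A-\lambda\sigma n^a/2+O(1)$. □

*Proof of Theorem 4(c).* For every $i$, we have $Z^*\ge r_i+L(\{X_i,\dots,X_n\})-O(1)$. Thus
$$V^{\rm off}\ge\varphi(x)+\beta(1-x)^a \tag{7}$$
at $x=1$ and at every continuity point. This gives $V^{\rm off}\ge b(\varphi)$. If the inequality is strict, Lemma 8 with $\gamma<V^{\rm off}-b(\varphi)$ gives $V^{\rm on}\ge V^{\rm off}+\eta$. □

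**Corollary 1.** *For any $\theta>0$, we have $V^{\rm on}>V^{\rm off}$ for Poisson arrivals of rate $\theta n^{1/d}$, and also for the fixed sequence $r_i=\theta i^a$.*

*Proof.* The profiles are positive multiples of $x$ and of $x^a$, so $b(\varphi)=\varphi(1)$. Both have finite slope at 1, and $a<1$. Hence the right side of (7) exceeds $\varphi(1)$ for $x$ slightly below 1. □

### 4.3. The Universal Competitive Ratio

An uninformed algorithm cannot choose the block size in advance. We therefore use several block sizes at once, each in its own slab. Changing one block size then disturbs only a small part of the work.

Suppose that $A$ is asymptotically $c$-competitive for some density $f_0$. Fix a large integer $G$. Let $\mathcal Y$ contain all schedules with at most $4^G$ blocks and entries at most $J=G4^G$. Put $t(y)=\lceil c\,v^{\rm off}(y)\rceil+1$ and $w(y)=0$. By Lemmas 2 and 7, $A$ finishes $I_N(y)$ before $t(y)s_N$ w.h.p. Lemma 6 thus supplies a rule with $\eta=G^{-2}$.

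Let $\Gamma(z)$ be the $\nu$-measure of the points with first coordinate at most $z$. Let $\hat\Gamma_N$ be its estimate obtained by replacing $f$ with $g$. Put $\sigma=G^{-1/3}$.

**Algorithm 2 (Staggered Tables, ST).**

1. The block size $N=2^u$, $u\ge0$, is *active* while the number of released cities lies in $[2^GN,4^GN)$. It is ignored if $\hat s_N=0$. With $m=u\bmod G$, its slab $\hat R_N$ consists of the points whose first coordinate $z$ satisfies
$$m/G-G^{-2}\le\hat\Gamma_N(z)\le(m+1)/G+G^{-2}.$$
2. For each active $N$, give each complete block $i\ge1$ the value $y_i=\max\{1,\lceil r_{(i+1)N}/\hat s_N\rceil\}$. At each time $j\hat s_N$ at which $N$ is active, evaluate the rule on the history so far and submit $U_j\cap\hat R_N$.
3. At each time $t=(1+\sigma)^i$, $i\ge0$, submit all released, unsubmitted cities if the resulting tour has length at most $\sigma^2t$.
4. To *submit* a set, discard the cities submitted earlier and compute a $(1+1/G)$-approximate tour through the rest and the origin. The server traverses the submitted tours in order.

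There are $O(\log n)$ block sizes, each with a bounded number of rounds, and logarithmically many executions of Step 3. So ST runs in polynomial time.

**Lemma 9.** *For every density $f$, almost surely,*
$$\limsup_{n\to\infty}\ \sup_rZ^{\rm ST}/Z^*\le c+O(G^{-1/3}),$$
*where the constant depends only on $c$ and $d$.*

*Proof.* Every almost sure event used below concerns only the sequence of cities and the finite set $\mathcal Y$. The estimates therefore hold for all release dates at once. Constants multiplying $s_n$, $s_N$, or a time depend only on $c$ and $d$. We take $n$ large and use $Z^*\ge(\beta-o(1))s_n$.

*The server keeps up.* Let $R_m$ be the slab on which $m/G\le\Gamma\le(m+1)/G$. Let $R_m^+$ be obtained by widening this range by $2G^{-2}$ at each end. Then $\nu(R_m)=1/G$ and $\nu(R_m^+)\le1/G+4/G^2$. Since $\hat\Gamma_N\to\Gamma$ uniformly, $R_m\subseteq\hat R_N\subseteq R_m^+$ for large $N$.

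By (4), each tour submitted in Step 2 by a large block size has length at most $(1+7/G)\hat s_N/G$. The remaining block sizes involve only a bounded number of cities. At most $G$ block sizes are active at any time, and each submits at intervals of $\hat s_N$. Hence the length submitted in Step 2 during an interval $[t,T]$ is at most
$$(1+7/G)(T-t)+O(s_n/G).$$
The last term allows one extra tour per block size, and these lengths form a geometric series. Step 3 submits length at most $2\sigma T$ by time $T$. Consequently, all tours submitted by time $T$ are finished by time
$$(1+7/G+2\sigma)T+O(s_n/G). \tag{8}$$

*Little is left over.* We claim that there is a time $T_0$, with $Z^*\le T_0\le cZ^*+O(s_n/G)$, at which the unsubmitted cities lie on a tour of length $O(T_0/G)$. If $r_n>Gs_n$, take $T_0=Z^*$ and use Theorem 1.

Otherwise, consider one of the $G$ block sizes $N$ that remain active after $r_n$. Its complete blocks are $0,\dots,H$, where $H=\lfloor n/N\rfloor-1$. Its schedule $y$ lies in $\mathcal Y$, since $r_n\le G4^{aG}s_N$.

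Let $I'$ be the instance that releases block $i+1$ of the infinite sequence of cities at time $y_is_N$, for $1\le i\le H$. For each fixed $y$, it has the law of $I_N(y)$. By Lemmas 2 and 7, its optimal cost is at least $(v^{\rm off}(y)-1)s_N$ for all large $N$ and all $y\in\mathcal Y$.

For $i<H$, the actual release dates in block $i+1$ are at least $(y_i-1)\hat s_N$. Also $r_n\ge(y_H-1)\hat s_N$. An optimal route for the actual instance, delayed by $2s_N$, therefore serves blocks $2,\dots,H$ feasibly in $I'$ and ends after $y_Hs_N$. One more tour, of length at most $(\beta+1)s_N$, serves block $H+1$. Thus $v^{\rm off}(y)s_N\le Z^*+(\beta+4)s_N$. Since $s_N\le2^{-aG}s_n$,
$$t(y)\hat s_N\le cZ^*+O(s_N)\le cZ^*+O(s_n/G).$$
Let $T_0$ be the maximum of $Z^*$ and these $G$ times $t(y)\hat s_N$.

The slabs $R_m$ cover space, and each belongs to one of the $G$ block sizes $N$. A city in $R_m$ that is unsubmitted at $T_0$ falls into one of two classes.

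- It was assigned to a round that began before $N$ became active. It is then among the first $2^GN$ cities. By Theorem 1, such cities of $R_m$ lie on a tour of length $O(s_{2^GN}/G)$.
- It is not among the first $2^GN$ cities, and it lies in $W'$ or in block $H+1$. Such cities lie on a tour of length $O(s_N)$.

The numbers $2^GN$ are distinct powers of two, none exceeding $n$. These lengths therefore sum to $O(s_n/G)$, which proves the claim.

For large $G$, the claim implies that Step 3 submits all remaining cities by some time $T\le(1+\sigma)T_0$, because $\sigma^2=G^{-2/3}$. Now apply (8). □

*Proof of Theorem 5.* We first bound $\kappa(f)$ for the uniform density on the unit cube. Cut the cube into $G$ equal slabs. Almost surely, uniformly over all runs of $m\le n$ consecutive cities, the run has tour length $\beta m^a+o(n^a)$, and its part in each slab has tour length $\beta m^a/G+o(n^a)$. For $m\le\sqrt n$ this follows from (1). For larger $m$ it follows from Theorem 1, Lemma 2, and a union bound. Moreover, the cities released at or after a time $t\le Z^*$ lie on a tour of length at most $Z^*-t+O(1)$. We omit terms $o(Z^*)$ below.

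*The bound $3/2$.* Visit the slabs cyclically. On each visit, optimally tour the cities waiting in the slab when the visit begins, or wait one time unit if there are none. Each visit lasts at most $Z^*/G$. At time $Z^*$, for $1\le i\le G$, the $i$th most recent visit therefore began no earlier than $Z^*-iZ^*/G$. The next visit to that slab lasts at most $iZ^*/G^2$. All work is finished by
$$Z^*+\frac{Z^*}G+\sum_{i=1}^G\frac{iZ^*}{G^2}=\Big(\frac32+\frac3{2G}\Big)Z^*.$$
Letting $G\to\infty$ gives $\kappa(f)\le3/2$.

*The bound for large $d$.* Starting at time 1, repeatedly tour all waiting cities, allowing empty tours. Start each tour when the previous one ends, but no earlier than $1+1/d$ times the previous start. Consider the tours up to the first one that starts at or after $r_n$. Among them, take the last that starts before $Z^*/d$ or follows an idle period.

From this tour onward there are at most $M=O(d\log d)$ tours and no idle time. By concavity, their total length is at most $M^{1/d}$ times that of a single tour through the same cities. If the first of them starts before $Z^*/d$, the cost is at most $(1/d+M^{1/d})Z^*$. Otherwise, let $t<r_n$ be the preceding start. The cost is then at most
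$$(1+1/d)t+M^{1/d}(Z^*-t)\le(1/d+M^{1/d})Z^*.$$
Thus $\kappa(f)\le1+O((\log d)/d)$.

*Universality.* Put $\kappa_d=\inf_f\kappa(f)$. Choose a density $f_0$ and an algorithm that is asymptotically $c$-competitive for it, with $c\le\kappa_d+\epsilon/2$. For large $G$, Lemma 9 shows that ST has the asserted guarantee for every density. Hence $\kappa(f)=\kappa_d$ for all $f$. Finally, Theorem 2(b) gives $\kappa(f)>1$. □

## 5. Conclusion

With random locations and unit demands, capacity decides whether foresight matters. Below order $n^{1/d}$, online routing is asymptotically optimal for all release dates. From that order on, an offline server can gain a constant factor by coordinating present visits with future ones. For the uncapacitated TSP, the unavoidable loss is a constant of the dimension, and it can be approached in polynomial time without knowing the density.

Two questions remain open here. The first is the numerical value of $\kappa_2$, for which our argument gives no useful explicit lower bound. The second is whether Theorem 5 extends to precedence constraints. Our lower bound does extend, but the cities of one request link distant cells, so the transfer argument of §4.1 no longer applies.

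## References

Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* **45**(5) 753–782.

Ascheuer, N., S. O. Krumke, J. Rambau. 2000. Online dial-a-ride problems: Minimizing the completion time. *Proc. STACS 2000, LNCS* **1770** 639–650.

Ausiello, G., E. Feuerstein, S. Leonardi, L. Stougie, M. Talamo. 2001. Algorithms for the on-line travelling salesman. *Algorithmica* **29**(4) 560–581.

Bampis, E., B. Escoffier, N. Hahn, M. Xefteris. 2022. Online TSP with known locations. arXiv:2210.14722.

Beardwood, J., J. H. Halton, J. M. Hammersley. 1959. The shortest path through many points. *Proc. Cambridge Philos. Soc.* **55** 299–327.

Bertsimas, D. J., G. van Ryzin. 1991. A stochastic and dynamic vehicle routing problem in the Euclidean plane. *Oper. Res.* **39**(4) 601–615.

Bertsimas, D. J., G. van Ryzin. 1993. Stochastic and dynamic vehicle routing in the Euclidean plane with multiple capacitated vehicles. *Oper. Res.* **41**(1) 60–76.

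Devroye, L., L. Györfi. 1985. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

Few, L. 1955. The shortest path and the shortest road through $n$ points. *Mathematika* **2** 141–144.

Frieze, A., W. Pegden. 2017. Separating subadditive Euclidean functionals. *Random Structures Algorithms* **51**(3) 375–403.

Haimovich, M., A. H. G. Rinnooy Kan. 1985. Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.* **10**(4) 527–542.

Hiller, B. 2005. Probabilistic competitive analysis of a dial-a-ride problem on trees under high load. ZIB Report 05-56, Berlin.

Jaillet, P., M. R. Wagner. 2008. Generalized online routing: New competitive ratios, resource augmentation, and asymptotic analyses. *Oper. Res.* **56**(3) 745–757.

Karp, R. M. 1977. Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane. *Math. Oper. Res.* **2**(3) 209–224.

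Redmond, C., J. E. Yukich. 1994. Limit theorems and rates of convergence for Euclidean functionals. *Ann. Appl. Probab.* **4**(4) 1057–1073.

Rhee, W. T. 1993. A matching problem and subadditive Euclidean functionals. *Ann. Appl. Probab.* **3**(3) 794–801.

Rifki, O., T. Garaix. 2023. Traveling salesman problem with time slots: Asymptotic analysis and resolution algorithm. arXiv:2303.13998.

Stroh, A. M., A. L. Erera, A. Toriello. 2022. Tactical design of same-day delivery systems. *Management Sci.* **68**(5) 3444–3463.

Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* **25A** 287–298.
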